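# Online Reduced-Rank Regression with Optimal Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-rank regression predicts $m$ outputs from $d$ inputs through a matrix of rank $r$. Efficient online methods, however, either pay for all $dm$ entries of the matrix or guarantee only $O(\sqrt n)$ regret after $n$ rounds. We show that one recursively updated matrix carries the likelihood of every output subspace, and that an explicit convex function of this matrix can replace the Bayesian average over subspaces. The resulting method is deterministic, does not need $r$, and costs $O(d^2+m^3)$ per round. On arbitrary sequences of bounded average energy, its log-loss regret is $\frac12r(d+m-r)\log n+O(\log\log n)$, and the leading constant is optimal. With adversarial means of norm at most $A$ and noise level $\sigma$, its squared-loss regret is $O((A^2d+\sigma^2r(d+m))\log n)$, which is also optimal. Both upper bounds extend to kernels.

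## 1. Introduction

Reduced-rank regression [1, 2] is the basic model of several prediction tasks that share a low-dimensional representation. It fits an $m\times d$ matrix of rank $r$, which has $r(d+m-r)$ free parameters in place of $dm$. Although the rank constraint is nonconvex, one singular value decomposition solves the batch problem, and the in-sample error scales with $r(d+m)$ for every design [3].

This guarantee does not cover sequential prediction. There, each new input may point in a direction that earlier data barely explored, and the labels need not follow any low-rank model. The natural target is regret of order $r(d+m)\log n$ against the best rank-$r$ matrix in hindsight.

To our knowledge, whether this target can be met in polynomial time has remained open. Online least squares and Bayesian ridge regression [4–6], including recent matrix-valued versions [7], treat the outputs separately. Their regret is of order $dm\log n$ when every output is noisy. Spectral mirror descent [8] exploits low rank through a norm, but its bounds grow as $\sqrt n$. Bayesian mixtures with low-rank priors adapt to the rank in statistical settings [9, 10], but come without a polynomial running time.

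In this paper, we answer the question affirmatively for both the logarithmic and the squared loss, and prove matching lower bounds. Our starting point is the recursion of Ruiz-Moreno, Slavakis, and Beferull-Lozano [11] for warped Gaussian processes (GPs), which passes the derivative of an output transformation through the GP filter as an extra state. We regard the unknown output subspace as such a transformation. The extra state then determines the exact likelihood of all subspaces at once, and we show how to aggregate them without integrating or sampling.

## 2. Background

In round $n$, a learner sees an input $x_n$, makes a prediction, and then sees a label $y_n\in\mathbb R^m$, where $m\ge2$. Inputs may depend arbitrarily on the past.

Let $\kappa$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. The comparator class $\mathcal F_r$ consists of the functions $f\in\mathcal H^m$ whose values lie in some $r$-dimensional subspace. We write $\|f\|^2=\sum_j\|f_j\|_{\mathcal H}^2$. For $\kappa(x,x')=x^\top x'/\lambda$, these are the maps $x\mapsto Wx$ with $\operatorname{rank}W\le r$, and $\|f\|^2=\lambda\|W\|_F^2$. Throughout, $\varphi$ is the density of $g\sim\mathcal N(0,I_m)$, and an unmarked matrix norm is the operator norm.

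### 2.1 Losses and regret

Under the *logarithmic loss*, the learner announces $p_n\ge0$ with $\int p_n\le1$. As in coding, unused mass is allowed, since normalizing could only lower the loss. The labels are arbitrary, and
$$\operatorname{Reg}^{\log}_n(f)=\sum_{i\le n}\log\frac{\varphi(y_i-f(x_i))}{p_i(y_i)}.$$
Under the *squared loss*, the learner announces $\hat y_n\in\mathbb R^m$, and
$$\operatorname{Reg}^{\rm sq}_n(f)=\sum_{i\le n}\big(\|y_i-\hat y_i\|^2-\|y_i-f(x_i)\|^2\big).$$
For the squared loss, we separate the adversarial and random parts of the label.

**Assumption 2.1.** There are known $A,\sigma>0$ such that $y_n=\mu_n+\xi_n$ with $\|\mu_n\|\le A$. Conditionally on the past and on $(x_n,\mu_n)$, the law of $\xi_n$ satisfies $\mathbb E\,\chi(\xi_n)\le\mathbb E\,\chi(\sigma g)$ for every convex function $\chi$.

The means $\mu_n$ are hidden and may be chosen adaptively. The noise condition holds for $\xi_n=0$ and for centered Gaussians with covariance at most $\sigma^2I$. Up to a universal factor in $\sigma$, it holds for all centered sub-Gaussian vectors [12].

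### 2.2 Recursive Gaussian process updates

Let $K_n$ be the kernel matrix of $x_1,\dots,x_n$, and let $k_n(x)=(\kappa(x_i,x))_{i\le n}$. Define
$$\Omega_n=(K_n+I)^{-1},\qquad \gamma_n=\tfrac12\log\det(I+K_n).$$
Put $\omega_n=\Omega_{n-1}k_{n-1}(x_n)$ and $s_n=1+\kappa(x_n,x_n)-k_{n-1}(x_n)^\top\omega_n\ge1$. Block inversion gives
$$\Omega_n=\begin{bmatrix}\Omega_{n-1}&0\\0&0\end{bmatrix}+\frac1{s_n}\begin{bmatrix}\omega_n\\-1\end{bmatrix}\begin{bmatrix}\omega_n\\-1\end{bmatrix}^{\!\top},\qquad \gamma_n=\gamma_{n-1}+\tfrac12\log s_n.\tag{1}$$

### 2.3 Warped Gaussian processes

A warped GP [13] places a GP model on a parametric transformation of the labels. Theorem 3.1 of [11] computes its likelihood gradient recursively. The extra state it needs is the matrix of parameter derivatives of the transformed labels, multiplied by $\Omega_n$.

We use the warping $y\mapsto\theta^\top y$, whose derivative is $y$ for every $\theta$. With $Y_n=[y_1,\dots,y_n]$, the extra state is $B_n=Y_n\Omega_n$, and its recursion reads
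$$v_n=B_{n-1}k_{n-1}(x_n),\qquad B_n=[B_{n-1}\ \ 0]-\frac{y_n-v_n}{s_n}[\omega_n^\top\ \ {-1}].\tag{2}$$
Since (2) does not involve $\theta$, one pass over the data serves all parameter values.

## 3. Recursive aggregation of subspaces

Define $M_n=\frac12Y_n(I-\Omega_n)Y_n^\top$, so that $0\preceq M_n\preceq\frac12Y_nY_n^\top$. By (1) and (2),
$$M_n=M_{n-1}+\frac12y_ny_n^\top-\frac{(y_n-v_n)(y_n-v_n)^\top}{2s_n}.\tag{3}$$
Let $P$ be an orthogonal projector of rank $r$. Model the $r$ coordinates of the label in its range as independent GP observations with unit noise, and the other coordinates as standard Gaussian noise. The likelihood ratio of this model to pure noise is
$$\exp\big(\operatorname{tr}(PM_n)-r\gamma_n\big).$$
Its average over $P$ is a matrix Bingham integral. Polynomial-time methods are known for sampling in rank one [14] and for integrating over complex subspaces [15]. We replace the integral with a convex surrogate.

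For $1\le r<m$, define on symmetric $m\times m$ matrices
$$\begin{aligned}
\mathcal C_r&=\{\Pi:\ 0\prec\Pi\prec I,\ \ r<\operatorname{tr}\Pi<\rho\},\\
R_r(\Pi)&=a\log\det\Pi+b\log\det(I-\Pi)+\log(\operatorname{tr}\Pi-r)+\log(\rho-\operatorname{tr}\Pi),\\
F_r(X)&=\max_{\Pi\in\mathcal C_r}\{\operatorname{tr}(\Pi X)+R_r(\Pi)\}-\max_{\Pi\in\mathcal C_r}R_r(\Pi).
\end{aligned}$$
The parameters follow one of two tunings.

| Loss | $\tau$ | $\rho$ | $a$ | $b$ |
|---|---|---|---|---|
| Logarithmic | $1$ | $2r$ | $2r+1$ | $(m-r)/2$ |
| Squared | in $(0,1)$ | $2r+1/\tau$ | $\tau\rho+1$ | $\tau m+1$ |

Finally, put
$$F_m(X)=\operatorname{tr}X,\qquad \Psi(X)=\log\Big(\frac1m\sum_{r=1}^me^{F_r(X)}\Big),$$
so that $\Psi(0)=0$. The matrix $X_n=M_n-\tau\gamma_nI$ satisfies $X_0=0$ and $X_n=T_n(y_n)$, where
$$T_n(y)=X_{n-1}+\frac12yy^\top-\frac{(y-v_n)(y-v_n)^\top}{2s_n}-\frac{\tau\log s_n}{2}I.\tag{4}$$
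Write $\Lambda_n(y)=\Psi(T_n(y))-\Psi(X_{n-1})$.

Convex relaxations of projectors and log-determinant regularization come from online principal component analysis [16, 17]. Supermartingale potentials of sufficient statistics are developed in [18], and continuous-time arguments for regret in [19]. The shrinkage that $\Psi$ induces is related in spirit to the priors of [20]. Our contribution is that this particular potential has the following two properties of a Bayesian mixture.

**Theorem 3.1 (One-step inequality).** *Under either tuning, $\Lambda_n$ is smooth and convex. For all $u,w\in\mathbb R^m$ with $\|w\|^2\le1-\tau$, and for $y\sim\mathcal N(u,\tau I+ww^\top)$,*
$$\mathbb E\exp\big(\Lambda_n(y)-u^\top y+\tfrac12\|u\|^2\big)\le s_n^{\|w\|^2/2}.$$

*Proof.* See Section S1. ∎

**Theorem 3.2 (Cost of a subspace).** *Let $M\succeq0$ and $\gamma\ge0$, and let $P$ be an orthogonal projector of rank $r$, with $1\le r<m$. For every $\eta\in(0,1-r/\rho]$,*
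$$\begin{aligned}\operatorname{tr}(PM)-\Psi(M-\tau\gamma I)\le{}&\tau\gamma(r+\eta\rho)+br\log\frac{2(m+\|M\|)}\eta\\&+am\log\frac1\eta+(a+1)r+\log\frac{4m^2}\eta.\end{aligned}$$
*For $r=m$, the left side is at most $\tau\gamma m+\log m$.*

*Proof.* See Section S2. ∎

## 4. Proposed online method

Algorithm 1 combines the recursions above with the potential $\Psi$. We write $\operatorname{proj}_A$ for Euclidean projection onto the centered ball of radius $A$.

> **Algorithm 1: Online reduced-rank regression.**
>
> 1. **Choose** the loss and its tuning. For the logarithmic loss, set $S=1$. For the squared loss, set $S^2=16\sigma^2+101A^2$ and $\tau=16\sigma^2/S^2$.
> 2. **Initialize** $X_0=0$, with $\Omega_0$ and $B_0$ empty.
> 3. **For** $n=1,2,\dots$
>    - **Observe** $x_n$, and compute $s_n$ and $v_n$.
>    - **Predict** $p_n(y)=\varphi(y)e^{\Lambda_n(y)}$ under the logarithmic loss, or $\hat y_n=\operatorname{proj}_A\big(S\,\nabla\Psi(T_n(0))\,v_n/s_n\big)$ under the squared loss.
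>    - **Observe** $y_n$.
>    - **Update** $\Omega_n$, $B_n$, and $X_n$ by (1), (2), and (4), using the label $y_n/S$.

The vector $Sv_n/s_n$ is the Vovk–Azoury–Warmuth forecast [4, 5]. The point prediction therefore multiplies that forecast by a data-dependent shrinkage matrix and clips the result.

Let $E_n=\sum_{i\le n}\|y_i\|^2$.

**Theorem 4.1 (Logarithmic loss).** *Each $p_n$ satisfies $\int p_n\le1$. For every sequence, every $n$, every $1\le r\le m$, and every $f\in\mathcal F_r$,*
$$\operatorname{Reg}^{\log}_n(f)\le\frac{\|f\|^2}2+r\gamma_n+\frac{r(m-r)}2\log(m+E_n)+13rm\log\Big(2+\frac{\gamma_n}m\Big).$$

*Proof.* See Section S3.1. ∎

**Theorem 4.2 (Squared loss).** *Under Assumption 2.1, with probability at least $1-\delta$, simultaneously for all $n$, all $1\le r\le m$, and all $f\in\mathcal F_r$,*
$$\begin{aligned}\operatorname{Reg}^{\rm sq}_n(f)\le{}&\|f\|^2+4(16\sigma^2r+S^2)\gamma_n\\&+14r(16\sigma^2m+S^2)\log\Big(4m+\frac{4E_n}{S^2}\Big)+2S^2\log\frac1\delta.\end{aligned}$$
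*For fixed $n$ and bounded $\kappa$, the inequality also holds in expectation without its last term.*

*Proof.* See Section S3.2. ∎

For the linear kernel, an update, a point prediction, or an evaluation of $p_n$ costs $O(d^2+m^3)$ operations, up to logarithmic factors for numerical precision. The memory is $O(d^2+m^2)$. Section S5 gives the details.

## 5. Revisiting linear reduced-rank regression

**Setup.** Take $\kappa(x,x')=x^\top x'/\lambda$ on the unit ball of $\mathbb R^d$, and let $1\le r\le\min(d,m)$. Then $\gamma_n\le\frac d2\log(1+n/(\lambda d))$. Asymptotic statements let $n\to\infty$ with all other quantities fixed.

**Upper bounds.** When $E_n=O(n)$, Theorem 4.1 gives
$$\operatorname{Reg}^{\log}_n(W)\le\frac{r(d+m-r)}2\log n+O(\log\log n).$$
Independent Bayesian regressions have leading coefficient $dm/2$.

Under Assumption 2.1, $\mathbb E E_n\le n(A^2+m\sigma^2)$. Theorem 4.2 and Jensen's inequality give, for a universal constant $C$,
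$$\mathbb E\operatorname{Reg}^{\rm sq}_n(W)\le\lambda\|W\|_F^2+C\big(A^2d+\sigma^2r(d+m)\big)\log(mn+n/\lambda).\tag{5}$$
The corresponding bound for online least squares has $\sigma^2dm$ in place of $\sigma^2r(d+m)$.

**Lower bounds.** Unlimited computation does not improve either rate.

**Theorem 5.1 (Optimality).**

1. *For every log-loss learner and every $n$, there are a sequence with $E_n\le4n(m+1)$ and a matrix $W$ with $\operatorname{rank}W\le r$ and $\|W\|_F\le1$ such that*
$$\operatorname{Reg}^{\log}_n(W)\ge\tfrac12r(d+m-r)\log n-O(1).$$
2. *For every squared-loss learner and every $n$, there are an environment satisfying Assumption 2.1 and a matrix $W$ with $\operatorname{rank}W\le r$ and $\|W\|_F^2\le A^2d$ such that*
$$\mathbb E\operatorname{Reg}^{\rm sq}_n(W)\ge\tfrac14\big(A^2d+\sigma^2r(d+m)\big)\log n-O(1).$$

*Proof.* See Section S4. ∎

Under the squared loss, low rank thus reduces the cost of noise. The cost $A^2d\log n$ of adversarial means is already present at rank one.

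**Random design.** Suppose that the pairs $(x_i,y_i)$ are i.i.d. and satisfy Assumption 2.1. Let $\bar f$ be the average of the first $n$ prediction rules of Algorithm 1. The $i$th rule is independent of the $i$th pair. By convexity, for a fresh pair $(x,y)$ and every $W$ of rank at most $r$,
$$\mathbb E\|y-\bar f(x)\|^2-\mathbb E\|y-Wx\|^2\le\frac1n\,\mathbb E\operatorname{Reg}^{\rm sq}_n(W).$$
Together with (5), this is a polynomial-time oracle inequality with leading constant one. It needs neither a correctly specified model nor the covariance conditions used for nuclear-norm estimators [21].

## 6. Conclusion and future work

We showed that a rank constraint creates no gap between optimal and efficient online regression. Treating the output subspace as a warping reduces the data to one recursively updated matrix, and a two-sided log-determinant barrier turns that matrix into predictions with optimal regret. Our log-loss comparators have known noise covariance, and our point predictor takes $A$ and $\sigma$ as inputs. Learning these quantities, and removing the $\log\log n$ term, are left for future work.

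---

# Supplementary material

## S1. Proof of Theorem 3.1

Write $X=X_{n-1}$, and drop the subscript $n$ from $v_n$, $s_n$, and $T_n$. Put $h=s-1\ge0$ and $\Sigma=\tau I+ww^\top\preceq I$.

### S1.1 Derivatives of the potential

Let $r<m$. The set $\mathcal C_r$ is nonempty, open, bounded, and convex. On it, $R_r$ is smooth, has a negative definite Hessian, and tends to $-\infty$ at the boundary. Hence, at any symmetric argument $Z$, the maximizer $\Pi$ defining $F_r(Z)$ is unique and solves $Z+\nabla R_r(\Pi)=0$. By the inverse function theorem, $F_r$ is smooth, with
$$\nabla F_r(Z)=\Pi,\qquad\nabla^2F_r(Z)=(-\nabla^2R_r(\Pi))^{-1}.$$

Work in an orthonormal eigenbasis of $\Pi$, with eigenvalues $\pi_i$, and put $q_i=1-\pi_i$. For $\alpha,\alpha'>0$, define
$$H(\alpha,\alpha')=\Big(\frac1\alpha+\frac1{\alpha'}\Big)^{-1},\qquad D_{ij}=H\Big(\frac{\pi_i\pi_j}a,\frac{q_iq_j}b\Big).$$
The two trace terms of $R_r$ are concave. Keeping only the two log-determinants gives
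$$-\nabla^2R_r[\Delta,\Delta]\ge\sum_{i,j}\Delta_{ij}^2\Big(\frac a{\pi_i\pi_j}+\frac b{q_iq_j}\Big)=\sum_{i,j}\frac{\Delta_{ij}^2}{D_{ij}}.$$
Inversion reverses the order of positive definite forms, so
$$\nabla^2F_r[\Delta,\Delta]\le\sum_{i,j}D_{ij}\Delta_{ij}^2.\tag{s1}$$

For $\Pi\succeq0$, the map $y\mapsto\operatorname{tr}(\Pi T(y))$ has Hessian $(h/s)\Pi\succeq0$. Thus $F_r(T(y))$ is convex in $y$ for every $r\le m$. A log-sum-exp of smooth convex functions is smooth and convex, which proves the first claim.

### S1.2 The curvature bound

**Lemma S1.** *Let $z\in\mathbb R^m$, $\zeta\sim\mathcal N(0,\Sigma)$, and $\Delta=\frac12(z\zeta^\top+\zeta z^\top)$. For every $r\le m$ and at every argument of $F_r$, with $\Pi=\nabla F_r$,*
$$\mathbb E\,\nabla^2F_r[\Delta,\Delta]\le z^\top\Pi(I-\Pi)z.$$

*Proof.* For $r=m$, both sides vanish. Let $r<m$. Since $H(\alpha,\alpha')=\min_t\{t^2\alpha+(1-t)^2\alpha'\}$, the function $H$ is increasing, homogeneous, and superadditive. For positive weights $c_j$, it follows that
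$$\sum_jc_jD_{ij}\le H\Big(\frac{\pi_i}a\sum_jc_j\pi_j,\ \frac{q_i}b\sum_jc_jq_j\Big).\tag{s2}$$

*Squared-loss tuning.* We have $\mathbb E\Delta_{ij}^2\le\frac12(z_i^2\Sigma_{jj}+z_j^2\Sigma_{ii})$. By (s1), the expectation in the lemma is at most $\sum_iz_i^2\sum_j\Sigma_{jj}D_{ij}$. Moreover,
$$\sum_j\Sigma_{jj}\pi_j=\operatorname{tr}(\Sigma\Pi)\le\tau\rho+1=a,\qquad\sum_j\Sigma_{jj}q_j\le\operatorname{tr}\Sigma\le b.$$
Hence (s2) gives $\sum_j\Sigma_{jj}D_{ij}\le H(\pi_i,q_i)=\pi_iq_i$, as required.

*Logarithmic tuning.* Here $\Sigma=I$. Thus $\mathbb E\Delta_{ij}^2=(z_i^2+z_j^2)/4$ for $i\ne j$, and $\mathbb E\Delta_{ii}^2=z_i^2$. The expectation in the lemma is at most
$$\frac12\sum_iz_i^2\Big(D_{ii}+\sum_jD_{ij}\Big).$$
Fix $i$, and take $c_i=2$ and $c_j=1$ for $j\ne i$. The two trace constraints give
$$\sum_jc_j\pi_j\le2r+1=a,\qquad\sum_jc_jq_j\le m-r+q_i\le2b(1+q_i).$$
By (s2),
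$$D_{ii}+\sum_jD_{ij}\le H\big(\pi_i,2q_i(1+q_i)\big)=\frac{2\pi_iq_i}{2q_i+\pi_i/(1+q_i)}\le2\pi_iq_i.$$
The last step uses $(1-q_i)/(1+q_i)\ge1-2q_i$. ∎

### S1.3 Revealing one label continuously

For $t\in[0,1]$ and $y\in\mathbb R^m$, define
$$G(t,y)=\frac{vy^\top+yv^\top+hyy^\top-tvv^\top}{2(1+ht)},\qquad z=\frac{v+hy}{1+ht},\qquad h_t=\frac h{1+ht}.$$
Then $G(0,0)=0$ and $G(1,y)=\frac12yy^\top-(y-v)(y-v)^\top/(2s)$. Writing $\partial_e$ for the derivative in $y$ along a vector $e$, direct differentiation gives
$$\partial_tG=-\tfrac12zz^\top,\qquad\partial_eG=\tfrac12(ze^\top+ez^\top),\qquad\partial_e^2G=h_tee^\top.$$

Fix $r\le m$, and put
$$\psi(t,y)=F_r\Big(X+G(t,y)-\frac\tau2\log(1+ht)\,I\Big)-\frac{\|w\|^2}2\log(1+ht)-u^\top y+\frac t2\|u\|^2.$$
Let $\Pi$ be the gradient of $F_r$ at the displayed argument. The chain rule, Lemma S1, and $\operatorname{tr}(\Sigma\Pi)\le\tau\operatorname{tr}\Pi+\|w\|^2$ yield
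$$\begin{aligned}
\nabla\psi&=\Pi z-u,\\
\partial_t\psi&=-\tfrac12z^\top\Pi z-\tfrac12h_t(\tau\operatorname{tr}\Pi+\|w\|^2)+\tfrac12\|u\|^2,\\
\operatorname{tr}(\Sigma\nabla^2\psi)&\le h_t(\tau\operatorname{tr}\Pi+\|w\|^2)+z^\top\Pi(I-\Pi)z.
\end{aligned}$$
Since $\Sigma\preceq I$, we also have
$$\tfrac12\|u\|^2+u^\top\nabla\psi+\tfrac12\nabla\psi^\top\Sigma\nabla\psi\le\tfrac12\|u+\nabla\psi\|^2=\tfrac12z^\top\Pi^2z.$$
Combining these relations gives
$$\partial_t\psi+u^\top\nabla\psi+\tfrac12\nabla\psi^\top\Sigma\nabla\psi+\tfrac12\operatorname{tr}(\Sigma\nabla^2\psi)\le0.\tag{s3}$$

Let $y(t)$ be a Brownian motion started at zero, with drift $u$ and covariance $\Sigma$ per unit time. By Itô's formula, the drift of $e^{\psi(t,y(t))}$ is $e^\psi$ times the left side of (s3). This process is therefore a nonnegative local supermartingale, and Fatou's lemma gives $\mathbb E e^{\psi(1,y(1))}\le e^{\psi(0,0)}$. Since $y(1)\sim\mathcal N(u,\Sigma)$, this reads
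$$\mathbb E\exp\big(F_r(T(y))-F_r(X)-u^\top y+\tfrac12\|u\|^2\big)\le s^{\|w\|^2/2}.$$
Averaging over $r$ with weights proportional to $e^{F_r(X)}$ proves the theorem. ∎

## S2. Proof of Theorem 3.2

We have $\Psi\ge F_r-\log m$, which settles the case $r=m$. Let $r<m$.

The function $R_r$ is invariant under orthogonal conjugation, so its unique maximizer has the form $\pi_0I$. Its trace $t_0=m\pi_0$ lies in $(r,\rho)$. Set
$$\epsilon=\frac\eta{2(m+\|M\|)},\qquad\Pi=(1-\epsilon)P+\eta\pi_0(I-P).$$
Since $m-r\ge1$ and $\epsilon r\le\eta r/(2m)<\eta\pi_0/2$,
$$\operatorname{tr}\Pi-r=\eta\pi_0(m-r)-\epsilon r\ge\frac{\eta\pi_0}2\ge\frac\eta{2m}(t_0-r).$$
Since $\eta\le1-r/\rho$ and $\rho\ge2r$,
$$\rho-\operatorname{tr}\Pi\ge\rho-r-\eta t_0\ge(1-r/\rho)(\rho-t_0)\ge\tfrac12(\rho-t_0).$$
In particular, $\Pi\in\mathcal C_r$.

Next, compare the eigenvalues of $\Pi$ with $\pi_0$. On the range of $P$, we have $(1-\epsilon)/\pi_0\ge\frac12$ and $\epsilon/(1-\pi_0)\ge\epsilon$. On its complement, the eigenvalue is multiplied by $\eta$, and $1-\eta\pi_0\ge1-\pi_0$. Therefore
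$$R_r(\pi_0I)-R_r(\Pi)\le ar\log2+am\log\frac1\eta+br\log\frac1\epsilon+\log\frac{4m}\eta.$$
Finally, $M\succeq0$, $\epsilon\operatorname{tr}(PM)\le r$, and $\operatorname{tr}\Pi\le r+\eta\rho$ imply
$$\operatorname{tr}\big(\Pi(M-\tau\gamma I)\big)\ge\operatorname{tr}(PM)-r-\tau\gamma(r+\eta\rho).$$
Substituting this $\Pi$ into the definition of $F_r$, and using $\Psi\ge F_r-\log m$, proves the claim. ∎

## S3. Proofs of the regret bounds

We first relate comparators to projectors. For $z\in\mathbb R^n$, the optimal value of kernel ridge regression is
$$\min_{f_0\in\mathcal H}\Big\{\sum_{i\le n}(z_i-f_0(x_i))^2+\|f_0\|_{\mathcal H}^2\Big\}=z^\top\Omega_nz.$$
Given $f\in\mathcal F_r$, choose a rank-$r$ orthogonal projector $P$ with $Pf=f$, and an orthonormal basis $\theta_1,\dots,\theta_r$ of its range. Apply the identity with $z=Y_n^\top\theta_j$ and the candidate $f_0=\theta_j^\top f$, and sum over $j$. This gives
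$$\frac12\sum_{i\le n}\big(\|y_i\|^2-\|y_i-f(x_i)\|^2\big)\le\frac{\|f\|^2}2+\operatorname{tr}(PM_n).\tag{s4}$$

### S3.1 Proof of Theorem 4.1

Theorem 3.1 with $u=w=0$ gives $\int p_n\le1$. The increments $\Lambda_i(y_i)$ sum to $\Psi(X_n)$, so (s4) yields
$$\operatorname{Reg}^{\log}_n(f)\le\tfrac12\|f\|^2+\operatorname{tr}(PM_n)-\Psi(M_n-\gamma_nI).$$
The case $r=m$ is immediate from Theorem 3.2.

For $r<m$, apply that theorem with $\eta=(2+\gamma_n/m)^{-1}\le\frac12$, and use $\|M_n\|\le E_n$. This produces $r\gamma_n+br\log(m+E_n)$ and five further terms. With $\ell=\log(1/\eta)\ge\log2$, they satisfy
$$\gamma_n\eta\rho\le2rm,\quad br\log\frac2\eta\le rm\ell,\quad am\ell\le3rm\ell,\quad(a+1)r\le2rm,\quad\log\frac{4m^2}\eta\le3rm\ell.$$
Their sum is at most $13rm\ell$. ∎

### S3.2 Proof of Theorem 4.2

Divide the labels, predictions, comparator, $A$, and $\sigma$ by $S$. In these units, $\tau=16\sigma^2$ and $1-\tau=101A^2$.

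**One round.** Condition on the past and on $(x_n,\mu_n)$, and drop the subscript $n$. By (4), $\nabla\Lambda(0)=\nabla\Psi(T(0))v/s$. The prediction is therefore $u=\operatorname{proj}_A(\nabla\Lambda(0))$. Define
$$\Phi(e)=\exp\big(\Lambda(u+e)-u^\top e-\tfrac12\|u\|^2\big),\qquad\beta(e)=\Phi(e)-\Phi(0)-\nabla\Phi(0)^\top e.$$
Both functions are convex, with $\beta\ge0$ and $\beta(0)=0$. By Theorem 3.1, every $\zeta\sim\mathcal N(0,\tau I+ww^\top)$ with $\|w\|^2\le1-\tau$ satisfies
$$\mathbb E\beta(\zeta)\le\sqrt s-\Phi(0).\tag{s5}$$

We claim that, for every fixed vector $c$ with $\|c\|\le2A$ and every $\xi'$ obeying the noise condition of Assumption 2.1,
$$\mathbb E\beta(c+\xi')\le\tfrac12\big(\sqrt s-\Phi(0)\big).\tag{s6}$$
Take $g_0\sim\mathcal N(0,1)$, with $g_0$, $g$, and $\xi'$ independent, and let $\varepsilon$ be the sign of $g_0$. Then
$$\mathbb E\beta(c+\xi')\le\tfrac14\mathbb E\beta(4c+4\xi')\le\tfrac12\mathbb E\beta(4\varepsilon c+4\xi')\le\tfrac12\mathbb E\beta\big(\sqrt{8\pi}\,g_0c+4\sigma g\big).$$
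The first step uses convexity and $\beta(0)=0$, and the second uses $\beta\ge0$. The third uses the noise condition and Jensen's inequality, since $\mathbb E[\sqrt{8\pi}\,g_0\mid\varepsilon]=4\varepsilon$. The last Gaussian vector has covariance $\tau I+8\pi cc^\top$, and $8\pi\|c\|^2\le32\pi A^2\le1-\tau$. Thus (s5) proves (s6).

Now take $c=\mu-u$, so that $\|c\|\le2A$. Because $u$ is the projection of $\nabla\Lambda(0)$ onto a ball containing $\mu$,
$$\nabla\Phi(-u)^\top c=\Phi(-u)\,(\nabla\Lambda(0)-u)^\top(\mu-u)\le0.$$
Since $-\mu=-u-c$, convexity and nonnegativity of $\beta$ give
$$\beta(-\mu)\ge\beta(-u)-\nabla\beta(-u)^\top c\ge\big(\nabla\Phi(0)-\nabla\Phi(-u)\big)^\top c\ge\nabla\Phi(0)^\top c.$$
The noise condition, applied to linear functions, forces $\mathbb E\xi=0$. Hence
$$\begin{aligned}\mathbb E\Phi(y-u)&=\Phi(0)+\nabla\Phi(0)^\top c+\mathbb E\beta(c+\xi)\\&\le\Phi(0)+\beta(-\mu)+\mathbb E\beta(c+\xi)\le\sqrt s.\end{aligned}\tag{s7}$$
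The last step applies (s6) twice: to the vector $-\mu$ with zero noise, and to $c$ with noise $\xi$.

**All rounds.** We have $\Phi(y-u)=\exp\big(\Lambda(y)+\frac12\|y-u\|^2-\frac12\|y\|^2\big)$. By (s7) and (1),
$$Z_n=\exp\Big(\Psi(X_n)-\gamma_n+\frac12\sum_{i\le n}\big(\|y_i-\hat y_i\|^2-\|y_i\|^2\big)\Big)$$
is a nonnegative supermartingale with $Z_0=1$. By Ville's inequality, $\sup_n\log Z_n\le\log(1/\delta)$ with probability at least $1-\delta$. By Jensen's inequality, $\mathbb E\log Z_n\le0$. Equation (s4) gives, for every $f\in\mathcal F_r$,
$$\tfrac12\operatorname{Reg}^{\rm sq}_n(f)\le\tfrac12\|f\|^2+\gamma_n+\log Z_n+\operatorname{tr}(PM_n)-\Psi(X_n).$$

For $r<m$, apply Theorem 3.2 with $\eta=1-r/\rho\ge\frac12$. Then $\tau(r+\eta\rho)=2\tau r+1$. Since $a\le2\tau\rho$ and $\log(1/\eta)\le2r/\rho$,
$$am\log(1/\eta)\le4\tau rm\le4br,\qquad(a+1)r=(2\tau r+3)r\le3br.$$
Put $L=\log(4m+4E_n)>2$, and note that $\log(4m^2/\eta)\le2L\le2brL$. It follows that
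$$\tfrac12\operatorname{Reg}^{\rm sq}_n(f)\le\tfrac12\|f\|^2+2(\tau r+1)\gamma_n+7r(\tau m+1)L+\log Z_n.$$
This also holds for $r=m$, by the last sentence of Theorem 3.2. Multiplying by $2S^2$ restores the original units and proves both assertions. ∎

## S4. Proof of Theorem 5.1

It suffices to consider large $n$. In both parts, the inputs cycle through the standard basis of $\mathbb R^d$.

### S4.1 Logarithmic loss

We follow Rissanen's packing argument [22]. Let $D=r(d+m-r)$, and consider the matrices
$$W=\begin{bmatrix}W_{11}&W_{12}\\W_{21}&W_{21}W_{11}^{-1}W_{12}\end{bmatrix},\qquad W_{11}\in\mathbb R^{r\times r}.$$
Let their $D$ free entries range over a sufficiently small fixed cube centered at $(W_{11},W_{12},W_{21})=(I_r/(2\sqrt r),0,0)$. All these matrices have rank $r$ and Frobenius norm at most one. Put $\epsilon^2=8md^2/n$. A grid in the cube provides $N=\Omega(n^{D/2})$ of them at pairwise Frobenius distances at least $2\epsilon$.

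Let $\mathbb P_W$ be the law of independent labels $y_i\sim\mathcal N(Wx_i,I)$. Estimate each column of $W$ by averaging its labels. The resulting matrix $\widehat W$ satisfies $\mathbb E\|\widehat W-W\|_F^2\le2md^2/n$, and $\mathbb E E_n\le n(m+1)$. By Markov's inequality, each of the disjoint events
$$\mathcal E_W=\{\|\widehat W-W\|_F<\epsilon,\ E_n\le4n(m+1)\}$$
has $\mathbb P_W(\mathcal E_W)\ge\frac12$.

The learner's product $\prod_ip_i(y_i)$ has total mass at most one, so it gives some $\mathcal E_W$ mass at most $1/N$. That event contains a sequence on which the density of $\mathbb P_W$ is at least $N/2$ times the learner's. On this sequence, the regret is at least $\log(N/2)\ge\frac D2\log n-O(1)$. ∎

### S4.2 Squared loss

We use the van Trees inequality [23]. Suppose a scalar parameter has a smooth prior on a compact interval that vanishes at the endpoints and has Fisher information $J_0<\infty$. Given $k$ i.i.d. observations from a regular family with Fisher information at most $J$, every estimator has Bayes mean squared error at least $1/(kJ+J_0)$. Summing over $0\le k<\lfloor n/d\rfloor$ gives $J^{-1}\log n-O(1)$.

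In both constructions below, the labels are independent given $W$, with means $Wx_i$. The expected regret against $W$ is thus $\sum_i\mathbb E\|\hat y_i-Wx_i\|^2$. The free entries of $W$ are independent under the prior, and each is observed once per cycle, so their contributions add.

*Noise.* Support $W$ on its first $r$ rows or its first $r$ columns, whichever gives more entries. Draw these entries from a prior as above on $[-A/\sqrt m,A/\sqrt m]$. Take $\mu_i=Wx_i$ and $\xi_i\sim\mathcal N(0,\sigma^2I)$. Here $J=\sigma^{-2}$, so the expected regret is at least $\sigma^2r\max(d,m)\log n-O(1)$.

*Adversarial means.* Following the idea of the scalar bound in [4], support $W$ on its first row, with entries drawn from a prior on $[-A/2,A/2]$. Take $\xi_i=0$ and $\mu_i=(\pm A,0,\dots,0)^\top$, with the sign drawn so that the mean is $Wx_i$. An entry $\theta$ has Fisher information $1/(A^2-\theta^2)\le4/(3A^2)$. The expected regret is at least $\frac34A^2d\log n-O(1)$.

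The larger of the two coefficients is at least $\frac14(A^2d+\sigma^2r(d+m))$. Some fixed $W$ attains at least the prior average. ∎

## S5. Computational and memory complexity

For the linear kernel, store the inverse of $V_n=\lambda I+\sum_{i\le n}x_ix_i^\top$ and the matrix $C_n=\sum_{i\le n}y_ix_i^\top/S$. The Woodbury identity gives
$$v_n=C_{n-1}V_{n-1}^{-1}x_n,\qquad s_n=1+x_n^\top V_{n-1}^{-1}x_n.$$
Rank-one updates maintain these quantities in $O(d^2+md)$ operations. For a general kernel, (1) and (2) take $O(n^2+mn)$ operations and $n$ kernel evaluations.

To evaluate $\Psi$ and $\nabla\Psi$ at a matrix $Z$, diagonalize it once, with eigenvalues $\lambda_1,\dots,\lambda_m$. For each $r<m$, the stationarity equation of Section S1.1 shows that the maximizer has the same eigenvectors. Its eigenvalues $\pi_i$ and its trace $t$ satisfy, for some scalar $\nu$,
$$\frac b{1-\pi_i}-\frac a{\pi_i}=\lambda_i-\nu,\qquad\frac1{\rho-t}-\frac1{t-r}=\nu,\qquad\sum_i\pi_i=t.$$
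For fixed $\nu$, the first two equations reduce to quadratics with unique solutions in $(0,1)$ and $(r,\rho)$. The difference $\sum_i\pi_i-t$ is decreasing in $\nu$. It is negative at $\nu=\|Z\|+am$, where every $\pi_i\le1/m$. It is nonnegative at $\nu=-\|Z\|-2bm-2$, where $\sum_i\pi_i\ge m-\frac12\ge t$. Bisection therefore finds $\nu$, at a cost of $O(m)$ per step and per rank.

The total cost of this evaluation is $O(m^3)$, up to logarithmic factors in the precision and in the magnitudes of the data and parameters. Past predictions never enter $X_n$, so numerical errors in this step do not carry over to later rounds.
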